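# Secure state estimation of Lur'e-type systems under arbitrarily slow sampling: the value of a shared clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by monitoring over channels that deliver measurements rarely, we ask how many sensor attacks a Lur'e-type system tolerates when the bound on the inter-sample times is arbitrarily large. For globally Lipschitz nonlinearities, we define an index $\kappa$ that depends on the plant and on which sensors share a clock, but not on the sampling times. If fewer than $\kappa/2$ sensors are attacked, an optimization-based estimator is secure on every schedule with bounded gaps, with a convergence rate independent of the bound. For almost every plant with a minimal, irreducible linear part and non-affine nonlinearities, the threshold is exact: with $\kappa/2$ or more attacks, no estimator is secure, uniformly in the known input, on any sufficiently sparse schedule. We bound $\kappa$ from below by linear matrix inequalities. For generic plants with an unstable oscillation and a narrow sector, $\kappa$ is the number of sensors minus the number of clocks. A ring oscillator with a wide positive sector tolerates attacks on any minority of its $N$ sensors under fast sampling, and on exactly $\lfloor N/4\rfloor$ under slow synchronous sampling.

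## 1. Introduction

A secure state estimator reconstructs the state of a plant with an error bound that does not depend on what an attacker writes into the corrupted measurements. Gootzen and Chong (2026) study such estimators for Lur'e-type systems with nonuniformly sampled outputs. They assume that fewer than half of the sensors are attacked, that the largest inter-sample time satisfies certain matrix inequalities, and that all sensors sample at the same instants. We ask how these assumptions trade against each other. *How many attacks can be tolerated without restricting the size of the inter-sample bound, and how much of that tolerance is due to synchrony?*

For linear plants, the tolerable number of attacks is determined by observability after the removal of sensors (Fawzi et al., 2014; Chong et al., 2015), or equivalently by a security index computed from eigenvectors (Lee et al., 2019). Chong et al. (2020) treat nonlinear plants with continuous measurements. With sampled measurements, Li et al. (2024) treat linear plants under a non-pathological sampling assumption, and Tan et al. (2025) treat nonlinear plants under a sparse observability assumption on the sampled model.

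Without attacks, an observable linear plant stays observable outside a discrete set of sampling periods (Kalman et al., 1963), and under sufficiently dense irregular sampling (Wang et al., 2011). Nonlinear designs such as that of Karafyllis and Kravaris (2009) require short inter-sample times. We know of no earlier criterion that decides whether a Lur'e-type system can be securely estimated for every bound on the inter-sample times.

Our criterion replaces eigenvectors by *modes*. These are sets of directions among which the difference of two plant trajectories can circulate without decaying. Sensors that share a clock inspect this difference together, so it must hide from all of them at once. Between the ticks of two slow clocks, it can move to another direction of its mode.

Modes are a variant of the chain control sets of Colonius and Kliemann (2000). The idea of turning approximate trajectories into exact ones by enlarging the control range also comes from that theory, where it rests on an inner pair hypothesis. Here we derive the required property from algebraic conditions on the plant. We also use the usual contraction argument for moving horizon estimation (see Schiller and Müller, 2024), dominance inequalities (Miranda-Villatoro et al., 2018), and the sign-change count of Mallet-Paret and Smith (1990).

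The contributions are:

- an attack threshold for arbitrarily slow sampling, which is sufficient for all globally Lipschitz nonlinearities and necessary for almost every nondegenerate plant;
- lower bounds on the threshold by linear matrix inequalities (LMIs), and the rule that each clock costs one sensor for generic unstable oscillatory plants with a narrow sector;
- the exact threshold for synchronously sampled ring oscillators of any length with a wide positive sector.

## 2. Notation

Let $[k]=\{1,\dots,k\}$. We write $|\cdot|$ for the Euclidean norm, the induced matrix norm and the cardinality of a set. The number of nonzero entries of a vector $v$ is $|v|_0$, and $\|w\|_{[0,t]}=\sup_{0\le\tau\le t}|w(\tau)|$. The columns of $B$ are $b_i$, the rows of $C$ are $c_i$, and $C_S$ consists of the rows indexed by $S$. A *box* is a product of compact intervals, possibly a single point. An empty maximum is $0$. The classes $\mathcal{KL}$ and $\mathcal K_\infty$ are the usual ones.

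## 3. Problem statement

Consider

$$
\dot x=Ax+\sum_{i=1}^q b_i\phi_i(m_i),\qquad m=Cx+u+d,\qquad y=m+a+\eta, \tag{1}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^N$ and $1\le q\le N$. The known input $u$, the disturbance $d$ and the noise $\eta$ are locally bounded Borel functions. The attack is $a$. Gootzen and Chong (2026) take $n=q=N$ and nondecreasing $\phi_i$.

**Assumption 1.** Each $\phi_i:\mathbb R\to\mathbb R$ is globally Lipschitz.

Let $\alpha_i$ and $\beta_i$ be the infimum and supremum of the difference quotients of $\phi_i$. The *sector* is the box $\Sigma=\prod_{i=1}^q[\alpha_i,\beta_i]$.

**Assumption 2.** The attack vanishes outside a fixed, unknown set of at most $s\le N$ sensors, and is otherwise arbitrary.

**Assumption 3.** The sensors are partitioned into nonempty groups $G_1,\dots,G_r$. Each group is sampled at the ticks of its own clock, which form an increasing, unbounded sequence in $[0,\infty)$. For each clock, the time of the first tick and the gaps between consecutive ticks are at most some $\bar T<\infty$.

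A *schedule* is a choice of such ticks. Synchronous sampling is the case $r=1$. A schedule is *$T_0$-sparse* if, after finitely many ticks are discarded, any two ticks of the same or of different clocks are at least $T_0$ apart.

An *estimator* is any causal map that produces $\hat x(t)$ from an initial guess $\hat x_0$, the input and the time-stamped samples. It is *secure* on a schedule if there are $\psi\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$
|x(t)-\hat x(t)|\le\psi(|x(0)-\hat x_0|,t)+\gamma(\|(d,\eta)\|_{[0,t]}) \tag{2}
$$

for all $t\ge0$, all $x(0),\hat x_0,u,d,\eta$, and all attacks satisfying Assumption 2. The bound of Gootzen and Chong (2026) also contains a sampling-induced error. We omit it, so that the error must tend to zero in the absence of noise and disturbances.

Given the plant and the partition, we seek the values of $s$ for which every schedule admits a secure estimator.

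## 4. Secure state estimator design

### 4.1 Modes and the index

Let $F(\varepsilon)=A+\sum_{i=1}^q\varepsilon_ib_ic_i$ and $L=\max_{\varepsilon\in\Sigma}|F(\varepsilon)|$. The difference of two trajectories of (1) with the same input and $d=0$ satisfies

$$
\dot e=F(\varepsilon(t))e,\qquad \varepsilon(t)\in\Sigma, \tag{3}
$$

for some Borel slopes $\varepsilon(\cdot)$. For $\nu\in[0,1]$, a *$\nu$-solution* is a nonzero absolutely continuous function that satisfies $|\dot e-F(\varepsilon(t))e|\le\nu|e|$ almost everywhere, for some such slopes. It obeys

$$
|e(t)|\le\exp((L+1)|t-t'|)\,|e(t')|. \tag{4}
$$

For unit vectors $v,w$, write $v\rightsquigarrow w$ if, for every $\nu\in(0,1]$, some $\nu$-solution runs in finite time from $v$ to $\mu w$ with $\mu\ge1/\nu$. By scaling and concatenation, this relation is transitive.

**Definition.** A *mode* is an equivalence class of $\{v:v\rightsquigarrow v\}$ under the relation $v\rightsquigarrow w\rightsquigarrow v$. The *index* is

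$$
\kappa=\kappa(\Sigma)=\min_{\text{modes }\mathcal M}\ \sum_{g=1}^r\ \min_{v\in\mathcal M}|C_{G_g}v|_0, \tag{5}
$$

with $\kappa=\infty$ if there is no mode.

With one clock, $2s<\kappa$ says that every vector of every mode is seen by more than $2s$ sensors. With $N$ clocks, it says that for every mode, more than $2s$ sensors see all of its vectors.

The definition applies to any box, and enlarging the box cannot increase the index. When $\Sigma$ has nonempty interior, put

$$
\kappa^\circ=\min\{\kappa(\Sigma'):\Sigma'\subset\operatorname{int}\Sigma\text{ is a box}\}\ \ge\ \kappa .
$$

**Lemma 1.** Let $e_k$ be $\nu_k$-solutions from $v_k$ to $\mu_kw_k$, where $v_k\to v$ and $w_k\to w$ are unit vectors, $\nu_k\to0$ and $\mu_k\to\infty$. Then $v\rightsquigarrow w$. Consequently the relation $\rightsquigarrow$ is closed, and $\kappa$ is lower semicontinuous in $(A,\alpha,\beta)$.

*Proof.* By (4), the durations $T_k$ tend to infinity. Put

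$$
R_k(t)=I+(1-t/T_k)(v-v_k)v_k^T+(t/T_k)(w-w_k)w_k^T .
$$

Then $R_k\to I$ and $\dot R_k\to0$ uniformly, and $R_ke_k$ runs from $v$ to $\mu_kw$. With $F$ evaluated at the slopes of $e_k$,

$$
\tfrac{d}{dt}(R_ke_k)-FR_ke_k=\dot R_ke_k+(R_kF-FR_k)e_k+R_k(\dot e_k-Fe_k).
$$

The right side has norm $o(1)|R_ke_k|$, uniformly in $t$. Hence $v\rightsquigarrow w$, and closedness follows.

Now let the data $(A,\alpha,\beta)$ converge along a sequence with bounded index. For each term, choose $r$ vectors in one mode that attain (5), and pass to convergent subsequences. A $\nu$-solution for the approximating data is a $(\nu+o(1))$-solution for the limit data. The limit vectors therefore lie in one mode. Since $|\cdot|_0$ is lower semicontinuous, so is $\kappa$. ∎

### 4.2 The estimator

Fix a horizon $H>0$ and a weight $\omega>0$. Let $\chi_k(t;\xi)$ be the trajectory of (1) with $d=0$ and state $\xi$ at time $kH$. The residual of sensor $i$ is

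$$
\pi_{k,i}(\xi)=\max_\tau|y_i(\tau)-u_i(\tau)-c_i\chi_k(\tau;\xi)|,
$$

where $\tau$ ranges over the sampling times of that sensor in $[kH,(k+1)H]$. Starting from $\hat x(0)=\hat x_0$, choose

$$
\xi_k\in\arg\min_{\xi\in\mathbb R^n}\ \max\Big\{|\xi-\hat x(kH)|,\ \ \omega\min_{|S|=N-s}\max_{i\in S}\pi_{k,i}(\xi)\Big\}, \tag{6}
$$

and set

$$
\hat x(t)=\chi_k(t;\hat x(kH))\ \text{ on }[kH,(k+1)H),\qquad \hat x((k+1)H)=\chi_k((k+1)H;\xi_k). \tag{7}
$$

The cost in (6) is continuous and coercive, so a minimizer exists. The inner minimum discards the $s$ largest residuals. The outer problem is nonconvex in general.

### 4.3 Convergence analysis and its converse

**Theorem 1.** Let Assumptions 1–3 hold, and suppose that $2s<\kappa$. There are $\lambda,\Gamma,\theta>0$, independent of $\bar T$, with the following property. For every $\bar T$ there are $H$ and $\omega$ such that, on every schedule with bound $\bar T$, the estimator (6)–(7) satisfies

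$$
|x(t)-\hat x(t)|\le\exp(\Gamma(1+\bar T))\Big(\exp(-\lambda t)|x(0)-\hat x_0|+\|(d,\eta)\|_{[0,t]}\Big). \tag{8}
$$

This remains true if each sensor samples up to $\theta$ before each tick of its clock and reports the actual sampling time.

*Proof.* See Appendix A.

Thus the precision required of a shared clock does not grow as sampling slows down. For the converse we need a nondegeneracy condition.

**Assumption 4.**

1. $\alpha_i<\beta_i$ for all $i\in[q]$.
2. The linear part is *minimal*: $(A,B)$ is controllable and $(A,C_{[q]})$ is observable.
3. It is *irreducible*: for every nonempty $J\subsetneq[q]$, there are $j\in J$, $i\in[q]\setminus J$ and $k\ge0$ with $c_iA^kb_j\ne0$.

Items 2 and 3 hold for generic $(A,B,C)$.

**Theorem 2.** Let Assumptions 1–4 hold, and suppose that $2s\ge\kappa^\circ$. There is $T_0$ such that no $T_0$-sparse schedule admits a secure estimator, even one designed for that schedule.

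*Proof.* See Appendix B.

Theorem 2 concerns the given nonlinearity $\phi$, which the estimator knows. The two theorems match for almost every plant.

**Corollary 1.** Let Assumptions 1–4 hold, and suppose that $\kappa=\kappa^\circ$. Then every schedule admits a secure estimator if and only if $2s<\kappa$. Otherwise no sufficiently sparse schedule admits one. For fixed $B$, $C$, $\alpha$ and partition, $\kappa=\kappa^\circ$ holds for Lebesgue-almost every $(A,\beta)$ with $\beta_i>\alpha_i$ for all $i$.

*Proof.* Only the last claim needs an argument. Along the line $\sigma\mapsto(A-\sigma BC_{[q]},\ \beta+2\sigma\mathbf 1)$, the matrices in (3) are those given by the original $A$ and the box $\prod_i[\alpha_i-\sigma,\beta_i+\sigma]$. On this line, $\kappa$ is nonincreasing with values in $\{0,\dots,N,\infty\}$, and $\kappa^\circ$ is its left limit. They differ at no more than $N+1$ points. By Lemma 1, $\kappa$ is Borel, and so is $\kappa^\circ$ as a pointwise limit. Fubini's theorem gives the claim. ∎

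In particular, for these plants and one clock, if a single schedule fails then *every* sufficiently long sampling period fails. For observable linear plants, by contrast, the periods that destroy observability are isolated.

### 4.4 Evaluating the index

The following conditions are LMIs once the rates $\lambda_j$ are fixed. They do not contain $\bar T$, and the matrices $P_j$ may be indefinite.

**Proposition 1.** Let $p\in[N]$ and $P_0=0$. Suppose there are symmetric $P_1,\dots,P_k$ and real $\lambda_1,\dots,\lambda_k$, with $\lambda_k\le0$, such that for all $j\in[k]$

$$
F(\varepsilon)^TP_j+P_jF(\varepsilon)-2\lambda_jP_j\prec0\quad\text{at every vertex }\varepsilon\text{ of }\Sigma, \tag{9}
$$

$$
P_j-P_{j-1}+C_S^TC_S\succeq0\quad\text{whenever }|S|=p. \tag{10}
$$

Then $\kappa\ge\sum_{g=1}^r\max\{0,|G_g|-p+1\}$.

*Proof.* Put $V_j(v)=v^TP_jv$. Inequality (9) extends to $\Sigma$ by convexity. For small $\nu$, it makes $\exp(-2\lambda_jt)V_j(e(t))$ strictly decreasing along $\nu$-solutions. Hence $V_j(v)\le0$ and $v\rightsquigarrow w$ imply $V_j(w)<0$. If $\lambda_j\le0$, then $V_j(v)>0$ excludes $v\rightsquigarrow v$. Thus (9) alone gives

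(∗) *On each mode, $V_j$ has a constant nonzero sign, which is negative if $\lambda_j\le0$.*

Given a mode, let $j$ be least such that $V_j<0$ on it. For $v$ in the mode and $|S|=p$, (10) gives $|C_Sv|^2\ge V_{j-1}(v)-V_j(v)>0$. So $Cv$ has at most $p-1$ zero entries. ∎

**Proposition 2 (each clock costs one sensor).**

(a) If $F(\varepsilon)$ has a nonreal eigenvalue with positive real part for some $\varepsilon\in\operatorname{int}\Sigma$, then $\kappa^\circ\le N-r$.

(b) Suppose that the eigenvalues of $A$ with nonnegative real part are simple, have distinct real parts apart from conjugate pairs, and include a nonreal one with positive real part. Suppose that each $c_i$ is nonzero on their real eigenlines, and that any two rows of $C$ are linearly independent on each of their real eigenplanes. Then there is $\zeta>0$ such that $\kappa=\kappa^\circ=N-r$ whenever $-\zeta\le\alpha_i<\beta_i\le\zeta$ for all $i$.

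*Proof.* (a) Solutions in the corresponding eigenplane spiral outwards, so its unit circle lies in one mode of the box $\{\varepsilon\}$. Every $c_i$ vanishes somewhere on this circle. Group $G_g$ therefore contributes at most $|G_g|-1$ to (5).

(b) Consider first the box $\{0\}$. Let $\lambda$ be a real number that is not the real part of an eigenvalue of $A$. Let $\mathbb R^n=E^-\oplus E^+$ be the spectral splitting to the left and right of $\lambda$. Lyapunov's theorem gives positive definite forms $V^\pm$ on $E^\pm$ such that $V^--\sigma V^+$ satisfies (9) with rate $\lambda$ for every $\sigma>0$.

A vector with two nonzero components is a zero of one of these forms. By (∗), each mode therefore lies in $E^-$ or in $E^+$, and it lies in $E^+$ if $\lambda<0$. Varying $\lambda$ places each mode in one of the listed eigenlines or eigenplanes. There $Cv$ has at most one zero entry, so $\kappa(\{0\})\ge N-r$. For small $\zeta$, Lemma 1 gives $\kappa\ge N-r$, and (a) gives $\kappa^\circ\le N-r$. ∎

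Under Assumption 4 and the hypotheses of (b), the familiar condition $2s<N$ thus becomes

$$
2s+r<N .
$$

One spare synchronous sensor removes the restriction on $\bar T$. No number of independently clocked sensors does so.

## 5. Case study: securely monitoring a ring oscillator

The benchmark feeder of Gootzen and Chong (2026) has no modes. There $B=-A$ is positive diagonal, the slopes lie in $[0,0.233]$, and row sums give $|C|\le1.47$. Hence $P_1=B^{-1}\succ0$ satisfies (9) with rate $0$, and (∗) gives $\kappa=\infty$. We therefore turn to a plant of the same form for which the sensors matter.

### 5.1 Model

A ring of $N\ge2$ stages with negative feedback, with one sensor at each stage, is described by

$$
\dot x_1=-x_1-\phi_N(m_N),\qquad \dot x_i=-x_i+\phi_{i-1}(m_{i-1})\quad(2\le i\le N), \tag{11}
$$

where $m=x+u+d$. Let every $\phi_i$ have the slope bounds $0<\alpha<\beta$. Here $A=-I$, $C=I$ and $B$ is a signed cyclic shift, so Assumption 4 holds.

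### 5.2 Number of tolerable attacks

**Theorem 3.** For the ring (11), there is $\beta_0=\beta_0(N,\alpha)$ such that the following hold.

1. *Fast sampling.* If $2s<N$ and $\bar T$ is small enough, every schedule admits a secure estimator, for any partition.
2. *One clock.* If $4s\le N$, every schedule admits a secure estimator. If $4s>N$ and $\beta\ge\beta_0$, no sufficiently sparse schedule does.
3. *Independent clocks.* If $r=N$ and $\beta\cos(\pi/N)>1$, no sufficiently sparse schedule admits a secure estimator, even for $s=0$.
4. *Neighbouring pairs.* If the groups are $N/2$ pairs of adjacent stages and $4s<N$, every schedule admits a secure estimator.
5. *Odd and even stages.* Let $N\equiv2\pmod4$ and $\beta\ge\beta_0$. If the odd and the even stages form the two groups, no sufficiently sparse schedule admits a secure estimator, even for $s=0$.

*Proof.* See Appendix C.

For example, take $N=10$ and $\beta\ge\beta_0$. Fast sampling tolerates four attacks. Slow synchronous sampling tolerates exactly two, and five clocks shared by neighbours also tolerate two. With just two clocks, assigned to the odd and the even stages, estimation can fail with no attack.

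## 6. Conclusion

For almost every nondegenerate Lur'e-type plant, the index (5) gives the exact number of attacks that can be tolerated under arbitrarily slow sampling. It is a minimum over modes of a sum over clocks, which makes the assignment of sensors to clocks a design variable.

The estimator requires a global minimization, and our bound on its gain grows exponentially with $\bar T$. The converse is a worst-case statement, since the input in its proof depends on the schedule. The exceptional case $\kappa\le2s<\kappa^\circ$ and the computation of $\kappa$ for general plants remain open.

## Appendix A. Proof of Theorem 1

We first show that an almost invisible solution can grow by a large factor only a bounded number of times. Extend the groups periodically by $G_{j+r}=G_j$.

**Lemma A.1.** If $2s<\kappa$, there is an integer $\ell\ge2$ with the following property. For no $S\subseteq[N]$ with $|S|\ge N-2s$ are there a $(1/\ell)$-solution $z$ and times $\tau_1<\dots<\tau_\ell$ such that

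$$
|z(\tau_{j+1})|\ge\ell|z(\tau_j)|\quad(j<\ell),\qquad |c_iz(\tau_j)|\le|z(\tau_j)|/\ell\quad(j\le\ell,\ i\in S\cap G_j).
$$

*Proof.* Otherwise such data exist for every $\ell$. Along a diagonal subsequence, $S$ is constant and $z(\tau_j)/|z(\tau_j)|$ converges to some $v_j$ for each $j$. Then $c_iv_j=0$ for $i\in S\cap G_j$, and $v_j\rightsquigarrow v_{j+1}$ by Lemma 1.

Choose $k_1<k_2<\cdots$ such that $(v_{k_pr+1},\dots,v_{k_pr+r})$ converges to some $(w_1,\dots,w_r)$. By transitivity, $v_{k_pr+g}\rightsquigarrow v_{k_{p+1}r+h}$ for all $g,h\in[r]$. By closedness, $w_g\rightsquigarrow w_h$. The vectors $w_g$ thus lie in one mode, and

$$
\kappa\le\sum_{g=1}^r|C_{G_g}w_g|_0\le N-|S|\le2s,
$$

a contradiction. ∎

With this $\ell$, put

$$
\lambda=\frac1{2\ell},\quad \Lambda=\exp((L+1)\bar T),\quad K=2\ell(\ell\Lambda)^\ell,\quad H=\frac{\ln(2K)}{\lambda},\quad \omega=\exp(H/\ell).
$$

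Choose $\theta>0$ such that $(1+|C|)(\exp((L+1)\theta)-1)\le1/(2\ell)$.

**Lemma A.2.** For all $t_0\ge0$, all $|S|\ge N-2s$ and every solution $e$ of (3),

$$
|e(t_0+H)|\le\tfrac12\exp(-\lambda H)\max\{|e(t_0)|,\ \omega Y\}. \tag{A.1}
$$

Here $Y$ is the maximum of $|c_ie(\tau)|$ over $i\in S$ and the sampling times $\tau\in[t_0,t_0+H]$ of sensor $i$.

*Proof.* Assume $e\ne0$ and measure time from $t_0$. The function $z(t)=\exp(t/\ell)e(t)$ is a $(1/\ell)$-solution. Put $W=\max\{|e(0)|,\omega Y\}$. Then $|z(0)|\le W$, and $|c_iz|\le W$ at the samples that define $Y$. Since $K\exp(-H/\ell)=\frac12\exp(-\lambda H)$, it suffices to prove $|z(H)|\le KW$.

We may assume $|z(H)|>2\ell W$. Let $\tau_0$ be the last time in $[0,H]$ at which $|z|=2\ell W$. By (4) and the choice of $\theta$, we have $\tau_0\ge\theta$. If $\tau\in[\tau_0,H]$ is a tick of the clock of a sensor $i\in S$, its sample is taken in $[\tau-\theta,\tau]\subset[0,H]$. Hence

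$$
|c_iz(\tau)|\le W+|C|(\exp((L+1)\theta)-1)|z(\tau)|\le|z(\tau)|/\ell .
$$

For $j\ge1$, let $\tau_j$ be the first tick of the clock of $G_j$ in $(\tau_{j-1},H]$ at which $|z|\ge\ell|z(\tau_{j-1})|$. By Lemma A.1, there is a first $j^*\le\ell$ for which no such tick exists. Put $\tau_{j^*}=H$.

For each $j\le j^*$, some time in $[\tau_j-\bar T,\tau_j]$ has $|z|\le\ell|z(\tau_{j-1})|$. If $\tau_j-\tau_{j-1}\le\bar T$, take $\tau_{j-1}$. Otherwise take the last tick of the clock of $G_j$ strictly before $\tau_j$. By (4), $|z(\tau_j)|\le\ell\Lambda|z(\tau_{j-1})|$. Therefore $|z(H)|\le(\ell\Lambda)^\ell\,2\ell W=KW$. ∎

*Proof of Theorem 1.* Write $\tilde x=x-\hat x$, fix $t$, and let $\Delta=\|(d,\eta)\|_{[0,t]}$. Put $x^\circ=\chi_k(\cdot\,;x(kH))$. On the part of $[kH,(k+1)H]$ up to time $t$, Gronwall's inequality gives

$$
|x-x^\circ|\le K_1\Delta,\qquad K_1=H\exp(LH)\max_{\varepsilon\in\Sigma}|B\operatorname{diag}(\varepsilon)|.
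$$

Suppose that $(k+1)H\le t$. Every unattacked sensor has $\pi_{k,i}(x(kH))\le(|C|K_1+2)\Delta$. The optimal cost in (6) is therefore at most

$$
U=\max\{|\tilde x(kH)|,\ \omega(|C|K_1+2)\Delta\}.
$$

At least $N-s$ sensors have $\omega\pi_{k,i}(\xi_k)\le U$, and the unattacked ones among them form a set $S$ with $|S|\ge N-2s$. The difference $e=x^\circ-\chi_k(\cdot\,;\xi_k)$ solves (3), with $|e(kH)|\le2U$ and $\omega Y\le2U$. By (A.1),

$$
|\tilde x((k+1)H)|\le\exp(-\lambda H)|\tilde x(kH)|+K_2\Delta,\qquad K_2=K_1+\omega(|C|K_1+2).
$$

Iterate this inequality, using $\exp(-\lambda H)\le1/2$. With $k=\lfloor t/H\rfloor$ we obtain

$$
|\tilde x(t)|\le\exp(LH)\big(\exp(-\lambda kH)|\tilde x(0)|+2K_2\Delta\big)+K_1\Delta. \tag{A.2}
$$

The horizon $H$ is affine in $\bar T$, while $\ell$, $\lambda$ and $\theta$ do not depend on $\bar T$. This proves (8). ∎

The derivation of (A.2) used only (A.1) and $\exp(-\lambda H)\le1/2$.

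## Appendix B. Proof of Theorem 2

We use a standard compactness fact. Let $e_k$ be $\nu_k$-solutions on a fixed compact interval, with $|e_k(0)|=1$ and $\nu_k\to0$. Along a subsequence, the slopes converge weak-* in $L^\infty$ to slopes in the same box, and $e_k$ converges uniformly to a solution for those slopes. Solutions with a fixed bounded forcing term converge in the same way. This follows from the Arzelà–Ascoli theorem and the integral equation, because $F$ is affine and the box is convex.

Choose a box $\Sigma'\subset\operatorname{int}\Sigma$ with $\kappa(\Sigma')\le2s$. Choose $\delta>0$ such that $\Sigma''=\Sigma'+[-\delta,\delta]^q\subset\operatorname{int}\Sigma$.

**Lemma B.1.** There is $\rho>0$ with the following property. If $e$ solves (3) on $[0,1]$ with slopes in $\Sigma'$, and $|\xi|\le\rho|e(0)|$, then a solution with slopes in $\Sigma''$ runs from $e(0)$ to $e(1)+\xi$ in time $1$.

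*Proof.* Changing slope $i$ has no effect while $c_ie=0$. We first deform the solution, keeping its endpoints, until all slopes act at once.

*Step 1: admissible perturbations.* Fix a nonzero solution $e$ with slopes $\varepsilon(\cdot)$ in $\Sigma'$. For bounded Borel $p:[0,1]\to\mathbb R^q$, let

$$
\dot z_p=F(\varepsilon(t))z_p+Bp,\qquad z_p(0)=0,\qquad f_p=e+z_p .
$$

Call $p$ *admissible* if there are compact sets $Q_i$, possibly empty, and $\sigma>0$ such that

$$
p_i=0\ \text{ off }Q_i,\qquad |p_i|+\sigma\le\delta|c_if_p|\ \text{ on }Q_i .
$$

Then $f_p$ is a solution with slopes in $\Sigma''$, namely $\varepsilon_i+p_i/(c_if_p)$ on $Q_i$ and $\varepsilon_i$ elsewhere.

After decreasing $\sigma$, we may add to $Q_i$ any compact set on which $c_if_p$ has no zero. The margin $\sigma$ then shows that admissibility survives uniformly small changes of $p_i$ on $Q_i$ and of $f_p$.

*Step 2: activating all slopes.* Consider pairs $(p,t)$ with $p$ admissible, $z_p(1)=0$ and $0<t<1$. Such pairs exist, since $p=0$ qualifies. Choose one that maximizes the size of

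$$
J=\{j\in[q]:c_jf_p(t)\ne0\}.
$$

Let $\mathcal I=[t_1,t_2]\subset(0,1)$ be a neighbourhood of $t$ on which $c_jf_p$ has no zero for $j\in J$. By maximality, $c_if_p=0$ on $\mathcal I$ for all $i\in J^c=[q]\setminus J$.

If $J$ were empty, then $\dot f_p=Af_p$ and $C_{[q]}f_p=0$ on $\mathcal I$. Observability would give $f_p=0$, contradicting $f_p(0)\ne0$.

Suppose that $J\ne[q]$. Take $j\in J$, $i\in J^c$ and the least $k$ with $c_iA^kb_j\ne0$, as in Assumption 4. For continuous $h:\mathcal I\to\mathbb R$, solve

$$
\dot z=Az+\sum_{l\in J^c}\varepsilon_l(t)b_lc_lz+b_jh,\qquad z(t_1)=0 .
$$

The linear map $h\mapsto z(t_2)$ has finite rank, so some $h\ne0$ gives $z(t_2)=0$. Extended by zero, this $z$ equals $z_{p'}$, where on $\mathcal I$

$$
p'_j=h-\varepsilon_jc_jz,\qquad p'_l=-\varepsilon_lc_lz\quad(l\in J\setminus\{j\}),
$$

and all other values of $p'$ are zero.

For small $\vartheta\ne0$, the perturbation $p+\vartheta p'$ is admissible and has zero endpoint. Moreover $c_l(f_p+\vartheta z)$ has no zero on $\mathcal I$ for $l\in J$. Maximality forces $c_lz=0$ on $\mathcal I$ for all $l\in J^c$. Thus $\dot z=Az+b_jh$ and $c_iz=0$ there. Differentiating $k+1$ times gives

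$$
h=-\frac{c_iA^{k+1}z}{c_iA^kb_j}.
$$

So $z$ solves a homogeneous linear equation with $z(t_1)=0$. Then $z=0$ and $h=0$, a contradiction. Hence $J=[q]$.

The pair $(A,B)$ is controllable, and the terms $\varepsilon_ib_ic_iz$ can be absorbed into the input. There are therefore bounded $p^1,\dots,p^n$, vanishing off $\mathcal I$, such that the vectors $z_{p^l}(1)$ form a basis of $\mathbb R^n$.

*Step 3: uniformity.* If the lemma fails, there are solutions $e_k$ with slopes in $\Sigma'$ and $|e_k(0)|=1$, and vectors $\xi_k\to0$, such that $e_k(1)+\xi_k$ cannot be reached. Pass to a limit $(e,\varepsilon)$ by compactness, and construct $p,p^1,\dots,p^n$ for this limit. Let $z^k$ denote responses computed with the slopes of $e_k$. Those for $p,p^1,\dots,p^n$ converge uniformly. For large $k$, the equation

$$
z^k_p(1)+\sum_{l=1}^n\vartheta^k_l\,z^k_{p^l}(1)=\xi_k
$$

thus has a solution $\vartheta^k$, and $\vartheta^k\to0$. By Step 1, $p+\sum_l\vartheta_l^kp^l$ is admissible for $e_k$ when $k$ is large. It reaches $e_k(1)+\xi_k$, a contradiction. ∎

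**Lemma B.2.** Let $v,w$ lie in one mode of $\Sigma'$. For every sufficiently large $T$, a solution with slopes in $\Sigma''$ runs in time exactly $T$ from $v$ to $\mu w$, for some $\mu\ge2$.

*Proof.* All $\nu$-solutions in this proof have slopes in $\Sigma'$. Let $z$ be one of duration $T\in[1,2]$, and let $e$ be the exact solution with the same slopes and initial value. Gronwall's inequality gives $|z(T)-e(T)|\le K_3\nu|e(T-1)|$, where $K_3$ depends only on $L$. Fix $\nu\in(0,1]$ with $K_3\nu\le\rho$. Applying Lemma B.1 on $[T-1,T]$ joins the endpoints of $z$, in the same time, by a solution with slopes in $\Sigma''$. By subdivision, this holds for every duration $T\ge1$.

Take $(\nu/2)$-solutions from $v$ to $\mu_1v$ and from $v$ to $\mu_2w$, with $\mu_1,\mu_2\ge2$ and durations $T_1,T_2>0$. Given $T\ge T_2$, let $k$ be the largest integer with $kT_1+T_2\le T$. Concatenate $k$ scaled copies of the first with one of the second, and call the result $z$.

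The ratio $\sigma=(kT_1+T_2)/T$ lies in $(1-T_1/T,1]$. Hence $t\mapsto z(\sigma t)$ has duration $T$ and relative defect at most $\nu/2+LT_1/T$. For large $T$ it is a $\nu$-solution, and the first paragraph applies. ∎

*Proof of Theorem 2.* Choose $v_1,\dots,v_r$ in one mode of $\Sigma'$ that attain $\kappa(\Sigma')$. Then

$$
Z=\bigcup_{g=1}^r\{i\in G_g:c_iv_g\ne0\}
$$

has at most $2s$ elements. Choose $T_0>0$ so that Lemma B.2 applies to all pairs $(v_g,v_h)$ and all $T\ge T_0$.

Take a $T_0$-sparse schedule. List all its ticks from some sufficiently late time on as $\tau_1<\tau_2<\cdots$, where $\tau_k$ belongs to the single clock $g(k)$. Lemma B.2 gives a solution $e$, with slopes $\varepsilon(\cdot)$ in $\Sigma''$, such that

$$
e(\tau_k)=\mu_kv_{g(k)},\qquad \mu_1=1,\qquad \mu_{k+1}\ge2\mu_k .
$$

Extend it backwards to time $0$ with any slopes in $\Sigma''$. It is unbounded, and from time $\tau_1$ on, $c_ie$ vanishes at every sample of every sensor $i\notin Z$.

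*Realization by the given nonlinearity.* Since $\phi_i$ is absolutely continuous, it has points of differentiability $m_i^-$ and $m_i^+$ at which its derivative is strictly below and strictly above the $i$th interval of $\Sigma''$, respectively. There is $w_0>0$, common to all $i$, such that the same holds for the difference quotients at these points with increments $0<|w|\le w_0$. By the intermediate value theorem, for $|w|\le w_0$ and $\varepsilon\in\Sigma''$, the equation

$$
\phi_i(m_i+w)-\phi_i(m_i)=\varepsilon_iw \tag{B.1}
$$

has a solution $m_i$ between $m_i^-$ and $m_i^+$. The least such solution is lower semicontinuous in $(w,\varepsilon_i)$, hence Borel.

Fix $R>0$ with $|C|R\le w_0$. For small $\sigma>0$, let $t_\sigma$ be the first time at which $\sigma|e|=R$. On $[0,t_\sigma]$, define $m_i(t)$ for $i\le q$ by (B.1), with $w=\sigma c_ie(t)$ and $\varepsilon_i=\varepsilon_i(t)$. Put $m_i=0$ for $i>q$. Let

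$$
\dot x=Ax+\sum_{i=1}^qb_i\phi_i(m_i),\qquad x(0)=0,\qquad u=m-Cx,
$$

and extend $u$ by zero after $t_\sigma$. By (B.1), both $x$ and $x'=x+\sigma e$ solve (1) on $[0,t_\sigma]$, with input $u$ and $d=0$.

*Indistinguishability.* As in the linear theory (Fawzi et al., 2014), split $Z$ into disjoint sets $Z_1,Z_2$ of size at most $s$.

- Along $x$, use the attack $a_i=\sigma c_ie$ for $i\in Z_1$, and the noise $\eta_i=\sigma c_ie$ for $i\notin Z$ and $t<\tau_1$.
- Along $x'$, use the attack $a_i=-\sigma c_ie$ for $i\in Z_2$.

All other attacks and noises are zero. The two records of samples agree up to $t_\sigma$. With $\hat x_0=0$, an estimator returns the same $\hat x(t_\sigma)$ for both. If it were secure, (2) would give

$$
R=|x'(t_\sigma)-x(t_\sigma)|\le\gamma\big(\sigma|C|\,\|e\|_{[0,\tau_1]}\big)+\psi(\sigma|e(0)|,0).
$$

The right side tends to zero with $\sigma$, a contradiction. ∎

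## Appendix C. Proof of Theorem 3

Extend vectors to all integer indices by $v_{i+N}=-v_i$, and slopes by $\varepsilon_{i+N}=\varepsilon_i$. With $f=\exp(t)e$, equation (3) becomes $\dot f_i=\varepsilon_{i-1}f_{i-1}$.

*Sign changes.* If $v$ has no zero entry, the number of $i\in[N]$ with $v_{i-1}v_i<0$ is odd. For any $v\ne0$, let $\mathcal Z^-(v)$ and $\mathcal Z^+(v)$ be the least and greatest counts obtained by assigning signs to its zero entries. For $v'$ near $v$,

$$
\mathcal Z^-(v)\le\mathcal Z^-(v')\le\mathcal Z^+(v')\le\mathcal Z^+(v). \tag{C.1}
$$

We recall the argument of Mallet-Paret and Smith (1990), which applies to measurable slopes. Suppose that $f_j(t_0)\ne0$ and $f_{j+1}(t_0)=\dots=f_{j+l}(t_0)=0$. Successive integration shows that, for $t\ne t_0$ near $t_0$,

$$
\operatorname{sgn}f_{j+i}(t)=\operatorname{sgn}f_j(t_0)\,(\operatorname{sgn}(t-t_0))^i,\qquad i\in[l].
$$

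The zeros of each coordinate of a nonzero solution are therefore isolated in time. The count equals $\mathcal Z^+(e(t_0))$ just before $t_0$ and $\mathcal Z^-(e(t_0))$ just after. Hence

$$
\mathcal Z^+(e(t_2))\le\mathcal Z^-(e(t_1))\qquad(t_1<t_2). \tag{C.2}
$$

By (C.1) and the compactness fact of Appendix B, (C.2) also holds for $\nu$-solutions when $\nu$ is small and $t_2-t_1\in[1,2]$. By subdivision, it holds when $t_2-t_1\ge1$. Thus $v\rightsquigarrow v$ implies $\mathcal Z^+(v)=\mathcal Z^-(v)=k$ for some odd $k$.

This equality forces every zero entry of $v$ to lie between two nonzero entries of opposite signs. Each zero therefore accounts for one edge of the ring with a sign change and one without, and distinct zeros use distinct edges. It follows that a vector in a mode has no two adjacent zeros, and that

$$
|v|_0\ge\max\{k,N-k\}\quad\text{for some odd }k. \tag{C.3}
$$

*Positive statements.* Let $4s\le N$. Either $k\ge2s+1$, or $k\le2s-1$ and so $N-k\ge2s+1$. By (C.3), $\kappa>2s$ for one clock. For adjacent pairs, each group contributes at least $1$ to (5), so $\kappa\ge N/2$. Theorem 1 gives the first half of item 2, and item 4.

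For item 1, compactness and the isolation of zeros give $\sigma>0$ such that $\max_{[0,1]}|e_i|\ge\sigma|e(0)|$ for every solution and every $i$. Also $|\dot e|\le L\exp(L)|e(0)|$ on $[0,1]$. For small $\bar T$, each sensor therefore has a sample with $|e_i|\ge\sigma|e(t_0)|/2$ in each window $[t_0,t_0+1]$. Since $N-2s\ge1$, (A.1) holds with $H=\lambda=1$ and large $\omega$. Then (A.2) shows that the estimator is secure.

*Item 3.* If all slopes equal a constant $b\in(\alpha,\beta)$, then $F$ has the eigenvalues $-1+b\exp(\pm\mathrm i\pi/N)$. Their real part is positive for $b$ near $\beta$. Proposition 2(a) gives $\kappa^\circ=0$, and Theorem 2 applies.

*A growing wave with many zeros.* Let $k$ be the largest odd integer with $2k\le N$. Choose $0=\vartheta_0<\vartheta_1<\dots<\vartheta_N=k$, with increments less than $1$, so that the sequence contains every integer in $[k]$. This is possible because $N\ge2k$. If $N=2k$, take $\vartheta_i=i/2$.

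For $i\in[N]$, define $f_i$ by

$$
f_i(\vartheta_i)=0,\qquad \dot f_i(t)=2^tw_i(t)\sin\pi(t-\vartheta_{i-1}).
$$

Here $w_i$ is smooth, positive and $1$-periodic, and is chosen so that $f_i(\vartheta_i+1)=0$. Such a choice exists because the sine changes sign exactly once in $(\vartheta_i,\vartheta_i+1)$, from positive to negative.

Then $f_i(t+1)=-2f_i(t)$, and $f_i$ has simple zeros and the sign of $\sin\pi(t-\vartheta_i)$. Since $k$ is odd, the same holds for $f_0=-f_N$. Hence $\dot f_i/f_{i-1}$ extends to a continuous, positive, $1$-periodic function $h_{i-1}$.

Choose $\Omega>1/\ln2$ with $\Omega\min_{i,t}h_i(t)>\alpha$, and then $\beta_0>\Omega\max_{i,t}h_i(t)$. For $\beta\ge\beta_0$, the function $e(t)=\exp(-t)f(\Omega t)$ solves (3) with slopes in a box $\Sigma'\subset\operatorname{int}\Sigma$. It satisfies

$$
e(t+2/\Omega)=4\exp(-2/\Omega)\,e(t),\qquad 4\exp(-2/\Omega)>1 .
$$

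All its directions therefore lie in one mode of $\Sigma'$.

The vector $e(0)$ has $k$ zero entries. Checking the four residues of $N$ modulo $4$ gives, for one clock,

$$
\kappa^\circ\le N-k\le2\lfloor N/4\rfloor+2 .
$$

This is at most $2s$ when $4s>N$, so Theorem 2 gives the second half of item 2.

Finally, if $N\equiv2\pmod4$, then $N=2k$. The vector $e(0)$ vanishes at all even stages, and $e(1/(2\Omega))$ vanishes at all odd stages. For the partition in item 5 this gives $\kappa^\circ=0$, and Theorem 2 applies. ∎
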